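# Networked Multi-Resource General Lotto Games with Monotone Objectives Reduce to Games of Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damage done to a system usually depends on which combination of its components is compromised. General Lotto games with such interdependent objectives have so far been solved case by case. In this paper, we treat all monotone objectives at once, in a model where both players route several resource types through effectiveness matrices and both can reach every node. We prove that, for given expected efforts, the game has the same value as a race in which each player chooses only a copula. Optimal efforts are the Kantorovich potentials of this race, and the routing is settled by a finite-dimensional saddle problem. For submodular damage, the race becomes a multi-marginal optimal transport problem. This characterizes the value of the networked-targets game on every graph, previously known for bipartite graphs. For coverage damage, the equilibrium damage can be approximated in polynomial time to any factor below $\rho\approx0.7153$, and to no factor above $\rho$ unless P = NP. We also construct a win-or-lose objective whose value is not given by the classical Lotto formula under any rescaling of the budgets.

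## I. INTRODUCTION

A defender facing several types of attack must decide how much effort to spend against each, and how to correlate these efforts. The second decision is irrelevant when losses add up across attack types. It matters when one breach compromises a whole system, when several breaches are needed, or when different breaches disable overlapping services.

Shojaeighadikolaei and Paarporn [1] recently introduced a General Lotto game in which several defensive resources are routed to attack types through an effectiveness matrix. Their objective is of weakest-link type, and their attacker's resources are specialized. They bound the value and determine it in a case with two attack types. They leave open the general case and the model in which the attacker also has an effectiveness matrix. Their strategies are built from three ingredients: a routing matrix, a correlation pattern, and uniformly distributed effort levels.

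In this paper, we ask whether this decomposition survives for an arbitrary monotone objective. It does, although effort levels are no longer uniform. Once the routing and the correlation pattern are fixed, the best effort levels are the dual variables of a transport problem, so they can be eliminated from the game.

General Lotto games with additive objectives are well understood [2], [3]. Interdependent objectives are a main direction of current research [4]. Equilibria are known for combinations of weakest-link and best-shot objectives [5]–[7] and for the protection of the edges of a bipartite graph [8]. Symmetric three-object majority auctions are solved in [9]. For non-bipartite graphs, [8] gives bounds that do not meet. Copulas and multi-marginal couplings appear in the additive Blotto game [10], [11], where they fit known marginals to a hard budget. Here the roles are reversed: the copula is the strategic variable and the marginals are derived from it. The idea of transforming bids coordinate by coordinate, which we also use, appears in Szentes' work on simultaneous auctions [12].

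We make three contributions. First, for every monotone objective, we reduce the two-sided networked game to a game of copulas and derive routing and marginal laws that hold in every equilibrium (Section III). Second, for submodular damage we obtain a transport formula. We use it to answer the open questions of [1], characterize the value of the game of [8] on all graphs, and find the exact approximation threshold for coverage damage (Section IV). Third, for a single resource, we show that the two branches of the classical payoff formula persist at extreme budget ratios for every monotone objective, while the formula itself can fail for win-or-lose objectives (Section V).

## II. SYSTEM MODEL

### A. Classical Weakest-Link Game

A defender $\mathcal X$ and an attacker $\mathcal Y$ allocate random efforts to the nodes $\mathcal N=\{1,\dots,n\}$, with expected totals $X$ and $Y$. If the defender must hold every node, its equilibrium payoff is $L(nY/X)$ [6], where

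$$L(\alpha)=\begin{cases}1-\alpha/2,&\alpha\le1,\\ 1/(2\alpha),&\alpha>1.\end{cases}$$

We mostly work with the attacker's payoff, and write

$$\varphi(\alpha):=1-L(\alpha)=\int_0^1\min\{1,\alpha r\}\,dr.$$

### B. Two-Sided Networked Architecture

The defender has resource types with budgets $X_j>0$ and a nonnegative effectiveness matrix $W=[w_{j,i}]$. The attacker has budgets $Y_k>0$ and a nonnegative matrix $A=[a_{k,i}]$. Throughout, *every column of $W$ and of $A$ has a positive entry*. Allocations $x_{i,j},y_{i,k}\ge0$ produce the efforts

$$x_i=\sum_j w_{j,i}x_{i,j},\qquad y_i=\sum_k a_{k,i}y_{i,k}.$$

The objective is a *damage function* $f:2^{\mathcal N}\to[0,1]$, always assumed nondecreasing with $f(\emptyset)=0$ and $f(\mathcal N)=1$. The attacker receives $f(\{i:y_i>x_i\})$, and the defender receives one minus this amount.

The players randomize independently, and the expected use of each resource type may not exceed its budget. Requiring equality, as in [1], gives the same value, since any slack can be spent by adding a constant.

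A *routing matrix* $S=[s_{j,i}]$ is nonnegative with unit row sums. Let $z_i(S)=\sum_jw_{j,i}X_js_{j,i}$ and

$$\mathcal Z=\{z\in\mathbb R^n_+: z\le z(S)\text{ for some routing matrix }S\}.$$

A law $F$ of $x=(x_1,\dots,x_n)$ is feasible exactly when its mean lies in $\mathcal Z$. Necessity follows by taking expectations. For sufficiency, set $x_{i,j}=X_js_{j,i}x_i/z_i(S)$, with $0/0=0$.

In the same way, the attacker chooses a law $G$ of $y$ with mean in a polytope $\mathcal Q$. Let $\mathcal Z^\circ$ and $\mathcal Q^\circ$ be the sets of strictly positive vectors in these polytopes, and fix $z^0\in\mathcal Z^\circ$ and $q^0\in\mathcal Q^\circ$.

### Performance metrics and solution concept

Define

$$d(F,G)=\mathbb E f(\{i:y_i>x_i\}),\qquad d^+(F,G)=\mathbb E f(\{i:y_i\ge x_i\}).$$

An *equilibrium* is a saddle point of $d$. Its strategies are called *optimal*, and its value $V$ is the *equilibrium damage*.

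**Lemma 1.** *For all feasible $F$ and $G$,*

$$\sup_{G'}d(F,G')=\sup_{G'}d^+(F,G'),\qquad \inf_{F'}d(F',G)=\inf_{F'}d^+(F',G).$$

*Moreover, an equilibrium exists.*

*Proof.* Given $G'$, let $G_\varepsilon$ play $y+\varepsilon q^0$, with $y\sim G'$, with probability $1-\varepsilon$, and play $0$ otherwise. It is feasible, and $d(F,G_\varepsilon)\ge(1-\varepsilon)d^+(F,G')$. This proves the first identity, and the second is symmetric.

Both strategy sets are convex. They are weakly compact, by Markov's inequality and Fatou's lemma. Since $f$ is monotone, $d$ is lower semicontinuous in $F$ and $d^+$ is upper semicontinuous in $G$. Fan's minimax theorem [13] applies to a biaffine function that is lower semicontinuous in a variable ranging over a compact convex set. It gives $\min_F\sup_Gd=\sup_G\inf_Fd$. The last supremum is attained, because $\inf_Fd=\inf_Fd^+$ is upper semicontinuous. ∎

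Thus the tie rule affects neither the value nor the optimal strategies. We may therefore exchange the roles of the players, replacing $f(B)$ by $1-f(\mathcal N\setminus B)$.

### C. Relation to Existing Models

In the *specialized game*, $W=A=I$, so each node has its own pair of budgets. In the *single-resource game*, each player has one resource type with all weights equal to one. The model of [1] has $A=I$ and $f(B)=\mathbf 1\{B\ne\emptyset\}$. The model of [8] is the single-resource game in which $f(B)$ is the fraction of the edges of a graph that meet $B$.

## III. MAIN RESULT

We begin with the two objects that appear in the reduction.

**Definition 1 (Copula of a strategy).** A *copula* is a law on $[0,1]^n$ with uniform marginals. We call $C$ a copula *of* $F$ if $F$ is the law of $(g_1(u_1),\dots,g_n(u_n))$, where $u\sim C$ and each $g_i$ is nonincreasing.

By Sklar's theorem, every strategy has a copula. Small values of $u_i$ correspond to large efforts.

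**Definition 2 (The race).** Let $c\in(0,\infty)^n$. The defender chooses a copula $C$ and the attacker chooses a copula $D$. With $u\sim C$ and $v\sim D$ independent, the attacker receives

$$R_c(C,D)=\mathbb E f(\{i: v_i/c_i<u_i\}).$$

In words, the defender arrives at node $i$ at time $u_i$, the attacker arrives at time $v_i/c_i$, and the first to arrive takes the node. The race has no budgets. The attacker takes node $i$ with probability $\varphi(c_i)$ whatever the players do, so they compete only over the dependence between nodes.

### A. Reduction to the Race

Quotients of vectors are taken coordinatewise.

**Theorem 1 (Copula reduction).** *For every damage function $f$ and every $c\in(0,\infty)^n$, the race has a saddle point, with value*

$$\Phi(c):=\min_C\max_DR_c(C,D)=\max_D\min_CR_c(C,D).$$

*(i) The specialized game with budgets $z,q>0$ has $V=\Phi(q/z)$. A copula is optimal for a player in the race with $c=q/z$ if and only if it is a copula of an optimal strategy of that player.*

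*(ii) The two-sided networked game has*

$$V=\inf_{z\in\mathcal Z^\circ}\sup_{q\in\mathcal Q^\circ}\Phi(q/z)=\sup_{q\in\mathcal Q^\circ}\inf_{z\in\mathcal Z^\circ}\Phi(q/z).\tag{1}$$

*(iii) The single-resource game has $V=\Phi(Y/X,\dots,Y/X)$.*

*Proof.* Consider first the specialized game. Put $c=q/z$ and

$$\bar d(F)=\sup_Gd(F,G),\qquad \bar R(C)=\sup_DR_c(C,D).$$

*Step 1: if $C$ is a copula of a feasible $F$, then $\bar d(F)\ge\bar R(C)$.*

Write $x_i=g_i(u_i)$ and extend $g_i$ by zero beyond $1$. Given $D$, let the attacker play $y_i=g_i(v_i/c_i)$. This is feasible, because

$$\mathbb Ey_i=c_i\int_0^{1/c_i}g_i(t)\,dt\le c_iz_i=q_i.$$

If $v_i/c_i<u_i$, then $y_i\ge x_i$. Hence $d^+(F,G)\ge R_c(C,D)$, and Lemma 1 gives the claim.

*Step 2: every $C$ is a copula of some feasible $F$ with $\bar d(F)\le\bar R(C)$.*

For $t\in[0,1]^n$, define

$$h(t)=\mathbb E_{u\sim C}f(\{i:t_i<u_i\}).$$

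This function is nonincreasing and $1$-Lipschitz in each coordinate. Let $b_i=\min\{1,1/c_i\}$ and $T_i=\min\{1,v_i/c_i\}$. The variable $T_i$ has density $c_i$ on $[0,b_i)$, and any remaining mass lies at $b_i$. We have $R_c(C,D)=\mathbb Eh(T)$. As $D$ varies, $T$ runs over all couplings of these marginals.

We use multi-marginal Kantorovich duality [14]. For a continuous function $h$ on a product of compact intervals, the maximum of $\mathbb Eh(T)$ over couplings equals the minimum of $\sum_i\mathbb E\psi_i(T_i)$ over continuous functions with $\sum_i\psi_i(t_i)\ge h(t)$ everywhere. Both optima are attained.

Take optimal potentials on $\prod_i[0,b_i]$. For $i=1,\dots,n$ in turn, replace $\psi_i(t_i)$ by

$$\max_{t_{-i}}\Big[h(t)-\sum_{k\ne i}\psi_k(t_k)\Big].$$

This preserves feasibility and does not increase $\psi_i$. The new function is continuous and nonincreasing. Move constants into a separate term $\psi_0$ so that $\psi_i(b_i)=0$, and extend $\psi_i$ by zero to $[0,1]$. Since $h$ is nonincreasing,

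$$h(t)\le\psi_0+\sum_{i=1}^n\psi_i(t_i)\quad\text{on }[0,1]^n,\qquad \bar R(C)=\psi_0+\sum_{i=1}^nc_i\int_0^1\psi_i.\tag{2}$$

Let $\lambda_i=z_i^{-1}\int_0^1\psi_i$, and let $F$ be the law of

$$x_i=\psi_i(u_i)/\lambda_i,\qquad u\sim C,\tag{3}$$

with $x_i=0$ if $\psi_i\equiv0$. Then $\mathbb Ex_i\le z_i$.

Fix an attack vector $y$ and set $t_i=\min\{t:\psi_i(t)\le\lambda_iy_i\}$. If $y_i\ge x_i$, then $\psi_i(u_i)\le\lambda_iy_i$, so $t_i\le u_i$. Also, $u_i\ne t_i$ almost surely. The expected damage caused by $y$ is therefore at most

$$h(t)\le\psi_0+\sum_i\lambda_iy_i.$$

Averaging over a feasible $G$ and using (2), we obtain

$$d(F,G)\le\psi_0+\sum_i\lambda_iq_i=\bar R(C).$$

*Step 3: the specialized game.*

Steps 1 and 2, with Lemma 1, show that $V=\min_C\bar R(C)$ and that the minimizers are exactly the copulas of optimal defender strategies. Exchanging the players gives $V=\max_D\min_CR_c(C,D)$ and the corresponding statement for the attacker. Every positive $c$ has the form $q/z$, so this proves the saddle point property and (i).

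*Step 4: routing.*

Let $F$ be optimal in the networked game, with mean $z$, and put $z^\varepsilon=(1-\varepsilon)z+\varepsilon z^0\in\mathcal Z^\circ$. Fix $q\in\mathcal Q^\circ$. In the specialized game with budgets $(z^\varepsilon,q)$, the defender may play $F$ with probability $1-\varepsilon$ and $0$ otherwise. Every attack available in that game is available in the networked game. Hence $\Phi(q/z^\varepsilon)\le V+\varepsilon$.

It follows that $\inf\sup\Phi\le V$. Symmetrically, $V\le\sup\inf\Phi$. Since $\sup\inf\le\inf\sup$, we obtain (1).

In the single-resource game, $\mathcal Q=(Y/X)\mathcal Z$. In either expression of (1), the inner optimization can therefore make every ratio equal to $Y/X$. This proves (iii). ∎

The proof is constructive. In the specialized game, a player draws arrival times from an optimal copula and bids the potentials (3). The same calculation gives an optimal strategy in the single-resource game when all $\lambda_i$ are replaced by the common constant $X^{-1}\sum_i\int_0^1\psi_i$.

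### B. Structure of All Equilibria

Step 1 let one player imitate the effort levels of the other. The next result shows that equilibrium forces such imitation, and that it links the two routing decisions.

**Theorem 2 (Common weights and matched marginals).** *Let $(F,G)$ be any equilibrium of the networked game, with mean efforts $z$ and $q$. There is a nonzero $\mu\in\mathbb R_+^n$ with the following properties.*

*(i) The vector $z$ maximizes $\sum_{\mu_i>0}\mu_i\log z_i'$ over $z'\in\mathcal Z$, and $q$ maximizes $\sum_{\mu_i>0}\mu_i\log q_i'$ over $q'\in\mathcal Q$.*

*(ii) If $\mu_i>0$, then $z_i\Pr(y_i>s)=q_i\Pr(x_i>s)$ for all $s\ge0$.*

*In the single-resource game, $X\Pr(y_i>s)=Y\Pr(x_i>s)$ for every node $i$ and all $s\ge0$.*

*Proof.* The supremum of the damage against $F$, over attacks with mean at most $q'$, is a bounded concave function of $q'\in\mathbb R^n_+$. Its maximum over $\mathcal Q$ is $V$, attained at $q$. Since $\mathcal Q$ meets the interior of its domain, it has a supergradient $\lambda$ at $q$ that is normal to $\mathcal Q$ [15, Thm. 27.4]. Boundedness forces $\lambda\ge0$.

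Arguing likewise for the defender, we obtain $\beta,\lambda\ge0$ such that $z$ maximizes $\beta\cdot z'$ on $\mathcal Z$, $q$ maximizes $\lambda\cdot q'$ on $\mathcal Q$, and

$$d(F',G)\ge V-\beta\cdot(z'-z),\qquad d(F,G')\le V+\lambda\cdot(q'-q)\tag{4}$$

for all laws $F',G'$ with finite means $z',q'$, feasible or not.

Fix a node $i$ and a smooth function $k$ on $\mathbb R_+$ with $k(0)=0$ and bounded derivative. For small $|\varepsilon|$, the map $g(s)=s+\varepsilon k(s)$ is an increasing bijection of $\mathbb R_+$, and $g^{-1}(s)=s-\varepsilon k(s)+O(\varepsilon^2s)$.

Obtain $F'$ from $F$ by applying $g$ to $x_i$, and $G'$ from $G$ by applying $g^{-1}$ to $y_i$. These two changes produce the same outcome, so $d(F',G)=d(F,G')$. By (4),

$$\varepsilon\,[\beta_i\mathbb Ek(x_i)-\lambda_i\mathbb Ek(y_i)]\ge-O(\varepsilon^2).$$

Since $\varepsilon$ may have either sign, the bracket vanishes. Taking $k$ compactly supported in $(0,\infty)$ gives

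$$\beta_i\Pr(x_i>s)=\lambda_i\Pr(y_i>s),\qquad s\ge0.\tag{5}$$

Taking $k(s)=s$ gives $\beta_iz_i=\lambda_iq_i=:\mu_i$. Together these prove (ii).

If $\mu=0$, then $\beta\cdot z^0=\lambda\cdot q^0=0$, so $\beta=\lambda=0$. Arbitrarily large efforts in (4) then give $V\le0$ and $V\ge1$, which is impossible.

For $z'\in\mathcal Z$, we have

$$\sum_{\mu_i>0}\mu_i\log\frac{z_i'}{z_i}\le\sum_{\mu_i>0}\beta_i(z_i'-z_i)\le\beta\cdot z'-\beta\cdot z\le0.$$

The same argument applies to $q$, which proves (i).

In the single-resource game, $\beta\cdot z=X\max_i\beta_i>0$, so $\sum_iz_i=X$. Thus (4) remains valid when every $\beta_i$ is replaced by $\bar\beta=\max_i\beta_i$, and likewise every $\lambda_i$ by $\bar\lambda=\max_i\lambda_i$. Repeating the argument gives (5) with these prices, and $\bar\beta X=\bar\lambda Y$. The last assertion follows. ∎

The problems in (i) are Eisenberg–Gale programs [16]. Both players route their resources as if the nodes were buyers in a market, and node $i$ has the same income $\mu_i$ in both markets.

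## IV. EQUILIBRIUM VALUE FOR SUBMODULAR DAMAGE

Recall that $f$ is *submodular* if $f(B\cup B')+f(B\cap B')\le f(B)+f(B')$ for all $B,B'$. An important example is *coverage damage*,

$$f(B)=\sum_{e\in E}p_e\mathbf 1\{B\cap e\ne\emptyset\},$$

where $E$ is a family of nonempty subsets of $\mathcal N$ and $p$ is a probability vector. It describes overlapping weakest-link subsystems.

**Theorem 3 (Transport formula).** *If $f$ is submodular, the defender has an optimal strategy in which all efforts are nonincreasing functions of one uniform random variable. The equilibrium damage is given by (1), with*

$$\Phi(c)=\max_D\int_0^1\mathbb E_{v\sim D}\,f(\{i:v_i<c_ir\})\,dr.\tag{6}$$

*Proof.* Among random sets with prescribed inclusion probabilities, the one supported on a chain minimizes the expectation of every submodular function [17]. Fix the defender's marginals and an attack vector. The probability of losing each node does not depend on the defender's copula, and the choice $u_1=\dots=u_n$ makes the lost sets a chain. This copula is therefore best against every attack. The same holds in the race against every $v$, and Theorem 1 gives (6). ∎

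Formula (6) is linear in $D$. As a first application, we answer the two questions left open in [1].

**Corollary 1 (Two-sided weakest link).** *If $f(B)=\mathbf 1\{B\ne\emptyset\}$, the defender's equilibrium payoff is $L(\alpha^\star)$, where*

$$\alpha^\star=\inf_{z\in\mathcal Z^\circ}\sum_kY_k\max_i\frac{a_{k,i}}{z_i}.$$

*Proof.* Let $\alpha=\sum_ic_i$. The union bound in (6) gives $\Phi(c)\le\varphi(\alpha)$. For equality, select node $i$ with probability $c_i/\alpha$. Let the attacker arrive there at a time uniform on $[0,1/\alpha]$, and at each other node $j$ at a time uniform on $[1/\alpha,1/c_j]$. The arrival time at each node $j$ is then uniform on $[0,1/c_j]$, as required, and the integrand in (6) equals $\min\{1,\alpha r\}$. Now apply (1). ∎

For $A=I$, this shows that the lower bound of [1] is the exact value for every $n$. That special case also follows from the minimax argument used in [1] for two attack types. The objectives below need the full reduction.

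### A. Networked Targets on Arbitrary Graphs

Let $\Gamma=(\mathcal N,E)$ be a graph with at least one edge. Let $\pi^\star(\Gamma,c)$ be the defender's equilibrium payoff in the game of [8], where now $c=Y/X$ is a scalar. The bounds in [8] are

$$L(2c)\le\pi^\star(\Gamma,c)\le L\big(\tfrac{n}{n-1}c\big).$$

Write $\chi^*(\Gamma)$ for the fractional chromatic number. A random independent set containing every node with probability $p$ exists exactly when $p\le1/\chi^*(\Gamma)$.

**Theorem 4 (Value on every graph).** *For every such $\Gamma$ and every $c>0$,*

$$\pi^\star(\Gamma,c)=\min_D\frac1{|E|}\sum_{\{i,j\}\in E}\mathbb E\min\Big\{1,\frac{v_i}c,\frac{v_j}c\Big\}.\tag{7}$$

*(i) The equality $\pi^\star(\Gamma,c)=L(2c)$ holds if and only if $\min\{c,1/2\}\le1/\chi^*(\Gamma)$. Deciding it is NP-hard.*

*(ii) Among graphs on $n$ nodes, the complete graph $K_n$ maximizes $\pi^\star$, and*

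$$\pi^\star(K_n,c)=\frac1c\int_0^{\min\{c,1\}}\sigma(np)\,dp,$$

*where $\sigma$ linearly interpolates the values $\sigma(k)=\binom{n-k}2/\binom n2$ for $k=0,\dots,n$. For $c\ge1$, this equals $(2n-1)/(6nc)$.*

*Proof.* In (6), the edge $\{i,j\}$ survives exactly when $r\le\min\{v_i,v_j\}/c$. With Theorem 1(iii), this gives (7).

(i) For every copula, $\Pr(\min\{v_i,v_j\}<p)\le\min\{1,2p\}$, and both sides are continuous in $p$. Hence $\pi^\star=L(2c)$ exactly when some copula attains equality for all edges and all $p\le c$. With $p_0=\min\{c,1/2\}$, this happens exactly when $\{i:v_i<p_0\}$ is almost surely an independent set.

Every random independent set with inclusion probabilities $p_0$ arises in this way: take $v_i$ uniform on $[0,p_0]$ for its members and on $[p_0,1]$ for the other nodes. This proves the criterion. Deciding whether $\chi^*(\Gamma)$ is at most a given rational number is NP-hard [18].

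(ii) Take a copula that is optimal for $K_n$ and permute its coordinates uniformly at random. Every pair then contributes $\pi^\star(K_n,c)$ to the average in (7). Hence $\pi^\star(\Gamma,c)\le\pi^\star(K_n,c)$.

On $K_n$, losing $k$ nodes leaves a fraction $\sigma(k)$ of the edges. For $p\le1$, the number of nodes with $v_i<p$ has mean $np$. By convexity, the expected surviving fraction is at least $\sigma(np)$. The copula $v_i=U+i/n \bmod 1$, with $U$ uniform, attains this bound for all $p$, because the number is almost surely $\lfloor np\rfloor$ or $\lceil np\rceil$. Finally,

$$\int_0^1\sigma(np)\,dp=\frac1n\Big(\frac{n+1}3-\frac12\Big)=\frac{2n-1}{6n}.\qquad∎$$

### Illustration for the triangle

Theorem 4 gives

$$\pi^\star(K_3,c)=\begin{cases}1-c,&c\le1/3,\\[2pt] \dfrac23-\dfrac c2+\dfrac1{18c},&1/3\le c\le2/3,\\[6pt] \dfrac5{18c},&c\ge2/3.\end{cases}$$

At equal budgets the payoff is $5/18$, strictly between the earlier bounds $1/4$ and $1/3$. The potentials are then $\psi_0=4/9$ and $\psi_i(t)=\frac13[(\frac13-t)^++(\frac23-t)^+]$. An optimal defender thus places

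$$\tfrac{6X}5\big[(\tfrac13-U)^++(\tfrac23-U)^+\big]$$

on each node. Conditional on being positive, this effort is not uniform, so the strategy lies outside the classes used in [1] and [8].

### B. The Approximation Threshold for Coverage Damage

Define

$$\omega(\alpha)=\int_0^1(1-e^{-\alpha r})\,dr,\qquad \rho=\min_{\alpha>0}\frac{\omega(\alpha)}{\varphi(\alpha)}\approx0.7153.$$

The minimum is attained at the positive root of $e^\alpha=2\alpha+1$.

**Theorem 5 (Sharp approximation).** *For the networked game with coverage damage, $\rho\bar V\le V\le\bar V$, where*

$$\bar V=\inf_{z\in\mathcal Z^\circ}\max_{q\in\mathcal Q}\sum_{e\in E}p_e\,\varphi\Big(\sum_{i\in e}\frac{q_i}{z_i}\Big).$$

*Suppose the data are rational and $E$ is listed explicitly. For every fixed $\varepsilon\in(0,1-\rho)$, a number in $[(\rho-\varepsilon)V,V]$ can be computed in polynomial time, while computing a number in $[(\rho+\varepsilon)V,V]$ is NP-hard.*

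*Proof.* Put $\alpha=\sum_{i\in e}c_i$. In (6), the probability that $e$ is hit by time $r$ is at most $\min\{1,\alpha r\}$. With independent $v_i$, the usual randomized rounding estimate shows that it is at least $1-\exp(-\alpha r)$. Integrating and applying (1) proves the bounds.

The objective defining $\bar V$ is concave in $q$. It is convex in $z$, because $(\sum_{i\in e}q_i/z_i)^{-1}$ is concave in $z$ and $g\mapsto\varphi(1/g)$ is convex and nonincreasing.

Take $z^0$ from the uniform routing, and restrict $z$ to $(1-\delta)\mathcal Z+\delta z^0$. This raises $\bar V$ by a factor of at most $1/(1-\delta)$. On the restricted domain, both the Lipschitz constant and $1/\bar V$ are at most exponential in a polynomial of the input size. The ellipsoid method therefore approximates $\bar V$ to any fixed relative accuracy in polynomial time.

For hardness, we use the following form of Feige's theorem, given in [19]. For all fixed $K,\delta>0$, it is NP-hard to distinguish between these two cases for a set system and an integer $k$:

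- (a) some $k$ sets cover all points;
- (b) for every $j\le Kk$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\delta$ of the points.

Choose $K$ with $e^{-K}\le\delta$. We may assume that $k$ is large, since bounded $k$ can be handled by enumeration. In case (b), for every $j$, any $j$ sets then cover at most a fraction $1-e^{-j/k}+2\delta$.

Let the nodes be the sets, and let $f(B)$ be the fraction of points covered by $B$. Give the defender a specialized budget of $1$ at each node. Give the attacker one resource of size $\alpha k$ with unit weights. By (1), $V$ is the supremum of $\Phi(q)$ over positive $q$ with $\sum_iq_i\le\alpha k$.

In case (a), let $q_i\to\alpha$ on the $k$ covering sets. Then (6) gives $V\ge\varphi(\alpha)$. In case (b), the random set in (6) has expected size at most $\alpha kr$, so Jensen's inequality gives $V\le\omega(\alpha)+2\delta$. Choosing a rational $\alpha$ close to the minimizer, and $\delta$ small, completes the proof. ∎

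## V. SCOPE OF THE CLASSICAL PAYOFF FORMULA

For the weakest-link and best-shot objectives, the defender's payoff is $L$ evaluated at a rescaled budget ratio. One might hope that this holds for every win-or-lose objective. Let $V(c)$ denote the equilibrium damage in the single-resource game with $c=Y/X$.

**Theorem 6.** *(i) For every damage function,*

$$V(c)=nV(1/n)\,c\quad(c\le1/n),\qquad 1-V(c)=\frac{n(1-V(n))}{c}\quad(c\ge n).$$

*(ii) There is a $\{0,1\}$-valued damage function for which no constant $\alpha$ satisfies $1-V(c)=L(\alpha c)$ for all $c>0$.*

*Proof of (i).* Let $c\le1/n$. The attacker can play its optimal strategy for the ratio $1/n$ with probability $nc$, and $0$ otherwise. Hence $V(c)\ge ncV(1/n)$.

Conversely, by Theorem 2, an optimal attack at ratio $c$ has $\Pr(y\ne0)\le nc$. It therefore plays some $G'$ with probability $nc$, and $0$ otherwise. The strategy $G'$ is feasible at ratio $1/n$ and guarantees $V(c)/(nc)$. This proves the first identity. Exchanging the players gives the second. ∎

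*Proof of (ii).* We give each player a list of effort profiles. The winning rule compares each pair of profiles against its own randomly chosen threshold, which makes the outcome less sensitive to the budgets than $L$ allows.

*Parameters.* Fix $\varepsilon\in(0,0.01]$. For $\gamma>1$, put $\delta=1-1/\gamma$. Let $\zeta$ take the values $1,\gamma,\dots,\gamma^K$, with $\Pr(\zeta\ge\gamma^l)=\gamma^{-l}$. Then $\mathbb E\zeta=K\delta+1$ and $\Pr(\zeta=\gamma^l)\ge\delta\gamma^{-l}$.

For $1\le j,l\le K$, let $\kappa_{jl}=\gamma^{-|j-l|}/Z$ if $|j-l|\le k$, and $\kappa_{jl}=0$ otherwise. Here $Z$ normalizes the sum to one. As $K\to\infty$ and then $k\to\infty$, we have $Z/K\to(2-\delta)/\delta$. Choose $\gamma$ close to $1$, then $k$ large, then $K$ large, so that

$$\sum_{\gamma^{j-l}\ge2}\kappa_{jl}\ge\frac15,\qquad \frac{2\,\mathbb E\zeta}{\delta^2Z}\le1+\varepsilon,\qquad \frac{288\,\gamma^{2k}}{\delta^2Z}\le\varepsilon.\tag{8}$$

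The first condition can be met because the sum tends to $1/4$.

Let $H(r)$ equal $0$ for $r<0.1$, equal $0.01+0.98r$ on $[0.1,0.9)$, and equal $1$ for $r\ge0.9$. This is the distribution function of a law symmetric about $1/2$. Draw $\theta_{ab}$, for $1\le a,b\le M$, independently from this law.

Apply the Vapnik–Chervonenkis inequality to orthants, with a union bound over the $O(M^{12})$ sets $J$ of at most $12$ indices. For large $M$, some realization then satisfies

$$\frac1M\,\#\{b:\theta_{ab}\le r_a\text{ for some }a\in J\}\le1-\prod_{a\in J}(1-H(r_a))+\varepsilon\tag{9}$$

for all such $J$ and all real $r_a$, and so does the transpose of $(1-\theta_{ab})$. Fix such a realization.

*The game.* Let $\eta_1,\dots,\eta_M,\xi_1,\dots,\xi_M$ be independent copies of $\zeta$. The nodes are the points of their finite sample space, so effort vectors are random variables on that space. Rescaling both players' efforts at a node does not change its winner. We may therefore take the cost of an effort vector $y$ to be $|y|:=\mathbb Ey/\mathbb E\zeta$.

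For a set $B$ of nodes, define

$$s_{ab}(B)=\sum_{j,l}\kappa_{jl}\Pr(B\mid\xi_b=\gamma^j,\ \eta_a=\gamma^l).$$

Set $f(B)=1$ if some $a$ satisfies $s_{ab}(B)>\theta_{ab}$ for every $b$, and $f(B)=0$ otherwise. This is a damage function.

Let the defender play $\xi_b$ with $b$ uniform, at cost $1$. We claim that every attack vector $y$ wins with probability at most

$$0.01+0.49(1+\varepsilon)|y|+15\varepsilon.\tag{10}$$

Put $\sigma_a(j,l)=\Pr(y\ge\gamma^j\mid\eta_a=\gamma^l)$, and define

$$r_a=\sum_{j,l}\kappa_{jl}\sigma_a(j,l),\qquad t_a=2\sum_{j,l}\kappa_{jl}\max\{1,\gamma^{2(j-l)}\}\sigma_a(j,l).$$

The next three steps show that $r_a$ bounds the scores for index $a$, and that the attacker must pay about $t_a$ for it.

*Step 1: $y$ is nearly independent of most $\xi_b$.* Fix $j$, let $g=\mathbf 1\{y\ge\gamma^j\}$, and put

$$g_{ab}=\mathbb E[g\mid\eta_a,\xi_b]-\mathbb E[g\mid\eta_a].$$

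For any choice of indices $a(b)$, the functions $g_{a(b)b}$ are mutually orthogonal, and $\mathbb E[g\,g_{ab}]=\mathbb Eg_{ab}^2$. Bessel's inequality gives $\sum_b\max_a\mathbb Eg_{ab}^2\le1$.

Let $p$ be the smallest atom of $\zeta$. Then at most $K/(\varepsilon p)^2$ indices $b$ have $\|g_{ab}\|_\infty>\varepsilon$ for some $a$ and $j$. For large $M$, all but a fraction $\varepsilon$ of the indices $b$ thus satisfy

$$s_{ab}(\{y\ge\xi_b\})\le r_a+\varepsilon\quad\text{for every }a.\tag{11}$$

*Step 2: costs add across indices.* If $|J|\le12$, Bonferroni's inequality gives

$$\sum_{a\in J}\Pr(y\ge\gamma^j,\ \eta_a\ge\gamma^{j-k})\le\Pr(y\ge\gamma^j)+144\gamma^{2(k-j)}.$$

Multiply by $\delta\gamma^j=\gamma^j-\gamma^{j-1}$ and sum over $j=1,\dots,K$. The left side is at least $\frac12\delta^2Z\sum_{a\in J}t_a$. The right side is at most $\mathbb Ey+144\gamma^{2k}$. By (8),

$$\sum_{a\in J}t_a\le(1+\varepsilon)|y|+\varepsilon.\tag{12}$$

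*Step 3: the winning probability.* We have $t_a\ge2r_a$. By (8), we also have

$$t_a/2-r_a\ge3\big(\tfrac15-(1-r_a)\big),$$

so $r_a\ge0.89$ implies $t_a\ge2.32$. In all cases, therefore,

$$h_a:=H(r_a+\varepsilon)\le0.01+0.49t_a+\varepsilon.$$

Let $J=\{a:r_a+\varepsilon\ge0.1\}$. Each $a\in J$ has $t_a\ge0.18$ and $h_a>0.1$. If $|J|\ge12$, then (12), applied to twelve members of $J$, shows that (10) exceeds $1$, and the claim is trivial. Otherwise, induction on $|J|$, using $h_a>0.1$, gives

$$1-\prod_{a\in J}(1-h_a)\le\sum_{a\in J}h_a-0.01(|J|-1)\le0.01+0.49\sum_{a\in J}t_a+12\varepsilon.$$

If $b$ satisfies (11) and the attacker wins, then $\theta_{ab}\le r_a+\varepsilon$ for some $a$, which must lie in $J$. Combining (9), (11) and (12) proves (10).

*Conclusion.* Suppose instead that the attacker plays $\eta_a$ with $a$ uniform. A defense $x$ wins only if $s_{ab}(\{x\ge\eta_a\})\ge1-\theta_{ab}$ for some $b$. Since $\kappa$ is symmetric, Steps 1–3 bound the probability of this event by (10), with $|x|$ in place of $|y|$. Hence

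$$V(1)\ge0.5-16\varepsilon,\qquad V(1.01)\le0.5049+16\varepsilon.$$

If $V(c)=\varphi(\alpha c)$, the first inequality forces $\alpha\ge1-32\varepsilon$. Since $\varphi(1.01)>0.50495$, this contradicts the second inequality for sufficiently small $\varepsilon$. ∎

The example has very many nodes, and the deviation that we prove is small. Its role is to rule out an exact formula of the form $L(\alpha)$ for general win-or-lose objectives.

## VI. CONCLUSIONS

For every monotone objective, the networked multi-resource General Lotto game separates into a routing problem and a race between copulas. For submodular damage, the race is a transport problem. This yields the two-sided weakest-link value, a characterization of the networked-targets value on every graph, and a sharp approximation threshold for coverage damage.

For general objectives, Theorem 1 is an exact reduction rather than a closed form. In particular, we have not solved the race for majority rule on five or more nodes, and we do not know whether its value follows the classical formula. The approximation threshold for submodular damage beyond coverage also remains open.
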